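# Approximate iterations for structured matrices: a proof by one induction

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix functions such as $A^{-1}$ can be computed in a data-sparse format by truncating each iterate of a fast iteration. Hackbusch, Khoromskij and Tyrtyshnikov proved that a local convergence order $\alpha>1$ survives this modification, provided that the truncation error is at most a multiple of the distance to the solution plus a small constant $\tau$. For a sufficiently good starting value, the iterates converge if $\tau=0$, and otherwise they reach the $2\tau$-neighbourhood of the solution and stay there. We prove both statements, with the original hypotheses and constants, by a single induction over one chain of inequalities. No convergence result for the exact iteration is used.

**Mathematics Subject Classification (2020)** 65F60 · 65F55 · 65J15

## 1 Introduction

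Let $B=f(A)$ be a function of a large matrix $A$, and suppose that $B$ lies in or near a set $S$ of cheaply stored matrices, e.g., hierarchical matrices or matrices of small Kronecker rank. An iteration for $B$ will usually leave $S$. The remedy is to return to $S$ after each step by means of a *truncation operator* $R$. For $B=A^{-1}$, the Newton–Schulz method [8] then becomes

$$Y_k=R\bigl(Y_{k-1}(2I-AY_{k-1})\bigr)\qquad(k=1,2,\ldots),$$

and one wants to know whether the convergence is still quadratic.

Such iterations have been studied for particular formats, e.g., for Toeplitz-like and two-level Toeplitz matrices (cf. [6,7]). The general answer, valid in any normed space, is due to Hackbusch, Khoromskij and Tyrtyshnikov [3]. Their Theorem 2.2 treats $B\in S$, and their Theorem 2.4 allows $B$ to be only close to $S$. For an application to tensor computations see [2].

The proof in [3] is elementary, but it has several stages. A lemma on the exact iteration supplies an invariant ball, a doubly exponential error bound and monotonicity. Monotonicity ensures that the hypothesis on $R$ is applicable. The argument of the lemma is then reused with a second constant for $B\in S$, and with a third for $B\notin S$. Finally, a further inequality is needed for the stagnation phase.

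The purpose of this note is to replace these stages by one induction. Two observations make this possible.

1. The natural upper bound for the error *after* truncation also bounds the error *before* truncation. The estimate that closes the induction therefore shows at the same time that the hypothesis on $R$ is applicable. This removes the lemma on the exact iteration.
2. On the ball of radius $\max(e_0,2\tau)$, where $e_0$ is the initial error, the errors obey $e_k\le\max(qe_{k-1},2\tau)$ with a fixed $q<1$. Invariance of the ball, strict decrease, finiteness of the first phase and stagnation all follow from this bound. This removes the doubly exponential estimates and the separate stagnation inequality.

The theorem itself and the underlying use of the triangle inequality belong to [3]. Replacing a sum by a maximum is a familiar device in the theory of input-to-state stability (cf. [9], and [1] for that viewpoint on Newton's method). The closest argument known to us outside [3] is that of Malajovich [5]. He bounds the error of a perturbed Newton iteration by the maximum of a doubly exponential term and twice the perturbation level, using an induction with two cases. Quadratic convergence up to stagnation is also analysed in [4]. Our contribution is the shorter argument for the general theorem.

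Section 2 contains the theorem and its complete proof. The remaining sections are not needed for that proof: Sect. 3 recalls how the hypothesis on $R$ is verified, and Sect. 4 gives an application and an example in which the bounds are attained.

## 2 Main result

### 2.1 Exact iteration

Let $V$ be a normed space and $B\in V$. The exact iteration is given by maps $\Phi_k:V\to V$, $k\ge1$. We assume that it has local order $\alpha>1$, i.e., that for some $c_\Phi,\varepsilon_\Phi>0$ and all $k$,

$$\|\Phi_k(X)-B\|\le c_\Phi\|X-B\|^\alpha\qquad\text{whenever }\|X-B\|\le\varepsilon_\Phi. \tag{2.1}$$

### 2.2 Iteration with truncation

Let $R$ be any map from $V$ into a set $S\subset V$ such that, for some $c_R,\tau\ge0$,

$$\|X-R(X)\|\le c_R\|X-B\|+\tau\qquad\text{whenever }\|X-B\|\le\varepsilon_\Phi. \tag{2.2}$$

Given $Y_0\in V$, define the iterates and their errors by

$$Y_k:=R(\Phi_k(Y_{k-1}))\quad(k\ge1),\qquad e_k:=\|Y_k-B\|\quad(k\ge0),$$

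and set

$$K:=(1+c_R)c_\Phi,\qquad \delta:=\min\bigl(\varepsilon_\Phi,\,K^{-1/(\alpha-1)}\bigr),\qquad \eta:=\min\bigl(\varepsilon_\Phi,\,(2K)^{-1/(\alpha-1)}\bigr).$$

In [3], $K$ and $\tau$ are called $c_{R\Phi}$ and $\varepsilon_{RB}$. The radii $\delta$ and $\eta$ equal those in [3, (2.11c), (2.13)], since the additional entry $c_\Phi^{-1/(\alpha-1)}$ in the minima there is redundant by $K\ge c_\Phi$. Parts (a) and (b) below are Theorems 2.2 and 2.4 of [3], respectively.

**Theorem 2.1** *Assume (2.1) and (2.2).*

*(a) If $\tau=0$ and $e_0<\delta$, then $Y_k\to B$ and*

$$e_k\le Ke_{k-1}^\alpha\qquad(k\ge1).$$

*(b) Let $e_0<\eta$ and $2\tau<\eta$. Denote by $m$ the first index $k\ge1$ with $Ke_{k-1}^\alpha\le\tau$, and put $m=\infty$ if there is none. Then*

$$e_k\le2Ke_{k-1}^\alpha<e_{k-1}\quad(1\le k<m),\qquad\qquad e_k\le2\tau\quad(k\ge m).$$

*If $\tau>0$, then $m$ is finite.*

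*Proof* Let $\kappa:=1$ in case (a) and $\kappa:=2$ in case (b). By assumption,

$$r:=\max(e_0,2\tau)<\varepsilon_\Phi\qquad\text{and}\qquad q:=\kappa Kr^{\alpha-1}<1.$$

Suppose that $e_{k-1}\le r$, as is true for $k=1$, and put $Z:=\Phi_k(Y_{k-1})$. Starting from (2.1), we get

$$(1+c_R)\|Z-B\|+\tau\;\le\;Ke_{k-1}^\alpha+\tau\;\le\;\max(\kappa Ke_{k-1}^\alpha,\,2\tau)\;\le\;\max(qe_{k-1},\,2\tau)\;\le\;r. \tag{2.3}$$

In particular $\|Z-B\|\le r$, so (2.2) applies to $Z$. Hence $e_k\le\|Z-B\|+\|Z-R(Z)\|$ is at most the left end of (2.3). Thus $e_k\le r$, and by induction

$$e_k\le\max(\kappa Ke_{k-1}^\alpha,\,2\tau)\le\max(qe_{k-1},\,2\tau)\qquad\text{for all }k\ge1. \tag{2.4}$$

In case (a), this reads $e_k\le Ke_{k-1}^\alpha\le qe_{k-1}$, which proves the claim.

In case (b), for $k<m$ we have $Ke_{k-1}^\alpha>\tau$, so $e_{k-1}>0$ and $e_k\le2Ke_{k-1}^\alpha\le qe_{k-1}<e_{k-1}$. If $\tau>0$, this geometric decay forces $m<\infty$. For $k=m$, the first maximum in (2.4) equals $2\tau$. The second maximum then passes the bound $e_k\le2\tau$ from each index to the next. □

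### 2.3 Consequences of the proof

The doubly exponential bounds, which in [3] are tools of the proof, now follow afterwards.

**Corollary 2.2** *In either case of Theorem 2.1, let $C:=(\kappa K)^{1/(\alpha-1)}$ with $\kappa$ as in the proof. Then*

$$e_k\le\max\bigl(C^{-1}(Ce_0)^{\alpha^k},\,2\tau\bigr)\qquad(k\ge0).$$

*For $\tau=0$ and $\kappa=1$, this also holds if $e_0=\delta$.*

*Proof* The derivation of (2.4) used only $r\le\varepsilon_\Phi$ and $q\le1$, so it covers $e_0=\delta$ as well. By (2.4), $Ce_k\le\max\bigl((Ce_{k-1})^\alpha,2C\tau\bigr)$. Since $2C\tau<1$, we have $(2C\tau)^\alpha\le2C\tau$, and the claim follows by induction. □

For $\tau=0$ this is [3, Corollary 2.3]. The choice $R=\mathrm{id}$, $c_R=\tau=0$ gives the lemma on the exact iteration [3, Lemma 2.1].

*Remark 2.3* The truncation may change from step to step. Keep the smallness assumptions of part (b), and let step $k$ use an operator $R_k$ satisfying (2.2) with the constants $c_R$ and $\tau_k\in[0,\tau]$. With the same $r$ and $q$, the chain (2.3) holds with $\tau_k$ in place of $\tau$. Therefore

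$$e_k\le\max(2Ke_{k-1}^\alpha,\,2\tau_k)\le\max(qe_{k-1},\,2\tau_k)\le r.$$

Taking upper limits gives $\limsup e_k\le2\limsup\tau_k$. In particular, $Y_k\to B$ if $\tau_k\to0$.

## 3 Truncation operators

Condition (2.2) holds for every quasi-optimal truncation, as in [3, Sect. 3].

**Lemma 3.1** *Suppose that $\|X-R(X)\|\le c_R\operatorname{dist}(X,S)+\gamma$ for all $X\in V$, where $c_R,\gamma\ge0$. Then (2.2) holds for every $\varepsilon_\Phi$, with $\tau=c_R\operatorname{dist}(B,S)+\gamma$.*

*Proof* Insert $\operatorname{dist}(X,S)\le\|X-B\|+\operatorname{dist}(B,S)$. □

A best approximation from $S$ has $c_R=1$ and $\gamma=0$. In the Frobenius norm, such approximations are obtained from truncated singular value decompositions, both for hierarchical matrices with a fixed partition and bounded block ranks and for bounded Kronecker rank with two factors (cf. [3, Sects. 3.2, 3.3]).

## 4 Examples of approximate iterations

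### 4.1 Newton iteration for the inverse

Let $A$ be invertible, $B=A^{-1}$ and $\Phi_k(X)=X(2I-AX)$. We use the Frobenius norm. The identity

$$B-\Phi_k(X)=(B-X)A(B-X)$$

gives (2.1) with $\alpha=2$, $c_\Phi=\|A\|_2$ and arbitrary $\varepsilon_\Phi$. If $R$ is a best approximation from $S$, then $K=2\|A\|_2$ and $\tau=\operatorname{dist}(A^{-1},S)$. Hence $\max(e_0,2\tau)<1/(4\|A\|_2)$ implies

$$e_k\le\max\bigl(4\|A\|_2\,e_{k-1}^2,\;2\operatorname{dist}(A^{-1},S)\bigr)\qquad(k\ge1).$$

### 4.2 An iteration attaining the bounds

Let $V=\mathbb R^2$ with the norm $|x_1|+|x_2|$, and let $B=0$ and $c_R\ge1$. Define

$$\Phi_k(X):=(c_\Phi\|X\|^\alpha,\,0),\qquad R(x_1,x_2):=(x_1,\;c_R|x_1|+\tau).$$

The operator $R$ fixes every point of its range $S$, and $S$ contains points of every norm $\ge\tau$. Conditions (2.1) and (2.2) hold for any $\varepsilon_\Phi$; we take $\varepsilon_\Phi\ge K^{-1/(\alpha-1)}$. The errors satisfy exactly

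$$e_k=Ke_{k-1}^\alpha+\tau.$$

For $\tau=0$, the estimate in part (a) is an equality, and $e_0=\delta$ gives constant errors. For $0<2\tau<\eta$, the value $e_0=(\tau/K)^{1/\alpha}$ lies in $(\tau,\eta)$ and gives $m=1$ and $e_1=2\tau$. So the radius $2\tau$ in part (b) is attained.

Finally, let $\alpha=2$ and $2\tau>\eta=1/(2K)$. Then $e_k-e_{k-1}\ge\tau-1/(4K)>0$, and the iteration diverges from every starting value. For quadratic iterations, the threshold $\eta/2$ for $\tau$ therefore cannot be raised in general.

## 5 Concluding remarks

Both convergence theorems of [3] follow from the chain (2.3), with no loss in the constants. The chain keeps the untruncated iterate in the region where the hypothesis on $R$ holds, and it describes the superlinear phase and the stagnation phase together. As in [3], the result is local and needs (2.1) on a full neighbourhood of $B$. It does not cover iterations whose fast convergence holds only on a submanifold that truncation may leave.
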